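# Heterogeneous Effects from Black-Box Nuisances: Robust Estimation and Minimax Rates for Every Convex Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust learners estimate a conditional average treatment effect by regressing a pseudo-outcome on a hypothesis class. Their general second-order guarantees require fourth-moment control of the nuisance errors, whereas black-box learners usually come with mean-square guarantees. We determine what can be achieved from mean-square guarantees alone. For every bounded convex class and every fixed non-atomic covariate distribution, we characterize the minimax error, up to one logarithmic factor, by a packing radius. The proof reduces the problem to regression with a corrupted mean and shows that Fano's method is nearly tight there, although the loss is not comparable to the statistical distance. We also give an explicit estimator that needs no knowledge of the nuisance errors. Our results show that (1) the DR-learner and the R-learner can have error $n^{-1/4}$ when $n^{-1/2}$ is attainable, (2) the optimal error is in general not the sum of an oracle term and a nuisance term, and (3) on Sobolev classes, nuisance errors of order $n^{-1/4}$ can be either exactly what the oracle rate requires or too large for it.

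## 1 Introduction

Deciding whom to treat requires knowing how the effect of a treatment varies across individuals. This variation is commonly summarized by the *conditional average treatment effect* (CATE), which is learned from observational data in two stages. The first stage fits the propensity score and the outcome regressions by any convenient method. The second stage fits the CATE over a class $\mathcal F$ by minimizing a loss that is insensitive to first-stage errors. The DR-learner [Ken23], the R-learner [NW21] and orthogonal statistical learning [FS23] all follow this plan.

The theory is often summarized as follows: the error is that of an oracle, plus the product $\varepsilon_\pi\varepsilon_\mu$ of the two nuisance errors. For a general class, this statement requires the nuisance errors to be measured in $L^4$, or a condition that compares their $L^4$ and $L^2$ norms [FS23]. With $L^2$ errors and no further condition, the available bound has $\min\{\varepsilon_\pi,\varepsilon_\mu\}$ in place of the product [AP26].

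For scalar targets such as the average treatment effect, the product of the $L^2$ errors is known to be optimal [BKW23, JS25]. For a function in a general class, the optimal rate has, to our knowledge, remained open. So has the question of whether minimizing an orthogonal loss attains it.

The difficulty is that a product of two errors is small in $L^1$ but may be concentrated on a small set. Two effect functions can then be far apart in $L^2$ and still generate nearly the same data. The classical entropy characterizations of minimax risk [Bir83, YB99] do not cover this situation, because they tie the loss to the statistical distance.

**Contribution.** We settle the problem for convex classes, up to a logarithmic factor.

1. **A Minimax Rate for Every Convex Class:** We identify the biases that nuisance errors can hide, and we use them to define a packing radius $\rho_n$. The minimax error lies between constant multiples of $\rho_n$ and $\rho_n\log(2n)$. The constants depend only on the overlap.

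2. **An Explicit Robust Estimator:** We compare candidate functions through clipped versions of their differences. The resulting estimator attains the product rate whenever the $L^1$ and $L^2$ norms are comparable on the class, with no moment comparison condition on the nuisance errors.

3. **Sharp Rates and Separations:** We obtain rates without logarithmic factors for Sobolev balls and for a family of one-parameter models. The latter show that orthogonal loss minimization can be polynomially suboptimal, and that sampling error and nuisance error can amplify each other.

## 2 Background and Notations

### 2.1 Problem Setup

We observe $n$ independent copies of $(X,A,Y)\sim P$, with covariates $X\sim\nu$, a treatment $A\in\{0,1\}$ and an outcome $Y\in[-1,1]$. Let
$$\pi(x):=P(A=1\mid X=x),\qquad \mu_a(x):=\mathbb E[Y\mid X=x,A=a],\qquad \tau:=\mu_1-\mu_0 .$$
Under conditional ignorability, $\tau$ is the CATE. We write $\|\cdot\|_p$ for the norm of $L^p(\nu)$, $\mathbb E_n$ for the sample average, and $\|h\|_n^2:=\mathbb E_n[h(X)^2]$.

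### 2.2 The Structure-Agnostic Model

We are given nuisance estimates $\widehat\pi,\widehat\mu_0,\widehat\mu_1$. They come from separate data and are treated as fixed. We denote the plug-in estimate of the CATE by $\tau_0:=\widehat\mu_1-\widehat\mu_0$.

**Assumption 1.** *The distribution $\nu$ is non-atomic, and $\mathcal F$ is a convex set of measurable functions with values in $[-1,1]$.*

**Assumption 2.** *There is $\kappa\in(0,1/2]$ with $\kappa\le\widehat\pi\le1-\kappa$. Moreover, $|\widehat\mu_0|,|\widehat\mu_1|\le1/2$ and $\tau_0\in\mathcal F$.*

The bound $1/2$ leaves room to perturb the outcome regressions in the lower bound. The upper bounds only use $|\widehat\mu_a|\le1$. When $\mathcal F$ is closed, projecting $\tau_0$ onto $\mathcal F$ while keeping $\widehat\mu_0+\widehat\mu_1$ fixed at most doubles the error of the outcome estimates.

For $\varepsilon_\pi,\varepsilon_\mu\in(0,1]$, let $\mathcal P$ be the set of distributions with $X\sim\nu$, $\kappa/2\le\pi\le1-\kappa/2$, and
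$$\tau\in\mathcal F,\qquad \|\pi-\widehat\pi\|_2\le\varepsilon_\pi,\qquad \max_{a}\|\mu_a-\widehat\mu_a\|_2\le\varepsilon_\mu .$$
This is the model of [BKW23, JS25] with the added constraint $\tau\in\mathcal F$. Throughout, we denote
$$\delta:=\varepsilon_\pi\varepsilon_\mu,\qquad \varepsilon:=\min\{\varepsilon_\pi,\varepsilon_\mu\},\qquad C_\kappa:=4/\kappa,\qquad c_\kappa:=\kappa/8 .$$

### 2.3 The Target Risk

We study the minimax root-mean-square error
$$\mathcal R_n:=\inf_{\widehat\tau}\sup_{P\in\mathcal P}\big(\mathbb E_P\|\widehat\tau-\tau\|_2^2\big)^{1/2}.$$
The estimator may depend on everything that defines $\mathcal P$, including $\nu$. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $\kappa$.

## 3 Reduction to Corrupted Regression

We use the doubly robust pseudo-outcome [RRZ94, Ken23]:
$$\xi:=\tau_0(X)+\frac{A\,(Y-\widehat\mu_1(X))}{\widehat\pi(X)}-\frac{(1-A)(Y-\widehat\mu_0(X))}{1-\widehat\pi(X)} .$$
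Two convex sets, both containing zero, describe the possible signals and the possible biases:
$$\mathcal F_0:=\{f-\tau_0: f\in\mathcal F,\ \|f-\tau_0\|_2\le\varepsilon_\mu\},\qquad \mathcal B:=\{b:\ \|b\|_1\le\delta,\ \|b\|_2\le\varepsilon,\ |b|\le1\}.$$
For $|g|\le1/2$, let $Q_g$ be the distribution with $X\sim\nu$, propensity score $\widehat\pi$, and $Y\in\{-1,1\}$ with outcome regressions $\widehat\mu_0$ and $\widehat\mu_1+g$.

**Proposition 1.** *Under Assumptions 1 and 2, the following statements hold.*

*(i) For every $P\in\mathcal P$, we have $|\xi-\tau_0(X)|\le C_\kappa/2$ and $\mathbb E[\xi\mid X]=\tau(X)+\beta(X)$, where $\tau-\tau_0\in C_\kappa\mathcal F_0$ and $\beta\in C_\kappa\mathcal B$.*

*(ii) For every $f\in\mathcal F_0$, $b\in\mathcal B$ and integer $J\ge1$, there are distributions $P_\sigma\in\mathcal P$, $\sigma\in\{-1,1\}^J$, all with CATE $\tau_0+c_\kappa f$, such that*
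$$\mathrm{TV}\Big(2^{-J}\sum_\sigma P_\sigma^{\,n},\ Q^{\,n}_{c_\kappa(f+b)}\Big)\le \frac{n^2}{J}.$$

The proof is in Appendix B. Part (i) says that the pseudo-outcome is a noisy observation of a signal plus a bias. Part (ii) says that every bias in $\mathcal B$, up to a constant, can be made undetectable. Thus, the problem is to recover $f\in\mathcal F_0$ from a regression whose mean is $f+b$, with $b\in\mathcal B$ unknown.

## 4 The Clipped Tournament Estimator

Let $f_1,\dots,f_M\in\mathcal F$ be candidates that do not depend on the sample, such as a cover of $\mathcal F$. The least squares choice $\widehat\tau_{\mathrm{LS}}$ minimizes $\mathbb E_n[(\xi-f_j(X))^2]$. It compares $f_j$ with $f_k$ by correlating a residual with $f_j-f_k$, so it is sensitive to a bias placed where this difference is largest. We instead clip the difference as much as the sampling noise permits.

Fix $t\in(0,1]$ and write $\mathrm{clip}_\lambda(h):=\max\{-\lambda,\min\{h,\lambda\}\}$.

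**Stage 1: Pairwise Comparisons.** For each pair with $\|f_j-f_k\|_n\ge t$, let $\lambda_{jk}$ be the smallest $\lambda\in\{t,2t,4t,\dots\}$ with $\|\mathrm{clip}_\lambda(f_j-f_k)\|_n\ge t$. Let $\psi_{jk}:=\mathrm{clip}_{\lambda_{jk}}(f_j-f_k)$. We say that $k$ *defeats* $j$ if
$$\mathbb E_n\Big[\Big(\xi-\frac{f_j(X)+f_k(X)}2\Big)\psi_{jk}(X)\Big]\le0. \tag{1}$$

**Stage 2: Selection.** Let $D_j$ be the largest value of $\|f_j-f_k\|_n$ among the indices $k$ that defeat $j$, and let $D_j=0$ if there are none. The estimator $\widehat\tau_{\mathrm{CT}}$ is a candidate with the smallest $D_j$.

Given the candidates and $t$, the procedure uses none of $\nu$, $\varepsilon_\pi$ and $\varepsilon_\mu$. Its antecedents, and other related work, are described in Appendix A.

## 5 Theoretical Analysis

### 5.1 General Convex Classes

The following quantity measures how far apart signals can be when suitable biases bring them close together.

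**Definition 1 (Confounded Packing Radius).** *Let $\rho_n$ be the supremum of all $r\ge0$ for which there exist $M\ge2$ and pairs $(f_j,b_j)\in\mathcal F_0\times\mathcal B$, $j=1,\dots,M$, such that, for all $i\ne j$,*
$$\|f_i-f_j\|_2\ge r\qquad\text{and}\qquad n\,\|(f_i+b_i)-(f_j+b_j)\|_2^2\le\log M .$$

Our main result, proved in Appendix C, shows that this radius determines the minimax error.

**Theorem 1 (Minimax Rate).** *Under Assumptions 1 and 2, there is a universal constant $C$ such that, for every $n\ge1$,*
$$\frac{\kappa}{32}\,\rho_n\ \le\ \mathcal R_n\ \le\ \frac{C\log(2n)}{\kappa}\,\rho_n .$$

The theorem holds separately for each class, each covariate distribution and each choice of nuisance estimates. It imposes no smoothness, symmetry or moment comparison condition.

**Remark 1.** For a real-valued linear functional on a convex model, two-point lower bounds are tight [DL91, JN09]. Theorem 1 gives a counterpart for the function-valued map $(f,b)\mapsto f$, with Fano's inequality in place of the two-point bound. The proof repeatedly compresses a discrete description of $f$. Each batch of observations roughly halves the entropy of the description, and the squared errors of successive compressions only add. The entropy of $\mathcal B$, which is infinite at small scales, never enters.

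### 5.2 Clipped Tournament Estimator

The estimator behind Theorem 1 is obtained from a minimax theorem. The guarantee for our explicit estimator involves the modulus
$$\omega(\delta,t):=\sup\{\|h\|_2:\ h\in\mathcal F-\mathcal F,\ h=h_1+h_2,\ \|h_1\|_1\le\delta,\ \|h_2\|_2\le t\}.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $P\in\mathcal P$ and $n,M\ge2$. There is a universal constant $C_0$ such that, if*
$$t\ge16\min_j\|f_j-\tau\|_2\qquad\text{and}\qquad t^2\ge\frac{C_0\log(Mn)}{\kappa^2n},$$
*then*
$$\big(\mathbb E\|\widehat\tau_{\mathrm{CT}}-\tau\|_2^2\big)^{1/2}\lesssim t+\omega(\delta,t),\qquad \big(\mathbb E\|\widehat\tau_{\mathrm{LS}}-\tau\|_2^2\big)^{1/2}\lesssim t+\varepsilon .$$

The proof is in Appendix D. The second bound is of the type given in [AP26], and we include it for later use. Convexity is only needed to move constants outside $\omega$. Without it, the first bound holds with $\omega(8C_\kappa\delta,5t)$.

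### 5.3 Three Specific Classes

The proofs for this subsection are in Appendix E.

#### 5.3.1 Norm-Equivalent Classes

**Corollary 1.** *In the setting of Theorem 2, suppose that $\|h\|_2\le\Gamma\|h\|_1$ for some $\Gamma\ge1$ and all $h\in\mathcal F-\mathcal F$. Then*
$$\big(\mathbb E\|\widehat\tau_{\mathrm{CT}}-\tau\|_2^2\big)^{1/2}\lesssim\Gamma\,(t+\varepsilon_\pi\varepsilon_\mu).$$
*Conversely, Assumptions 1 and 2 alone imply $\mathcal R_n\gtrsim\min\{\varepsilon_\pi\varepsilon_\mu,\ \sup_{f\in\mathcal F}\|f-\tau_0\|_2\}$.*

#### 5.3.2 Sobolev Classes

**Corollary 2.** *Let $\nu$ have a density on $[0,1]^d$ that is bounded above and away from zero. Let $s\ge1$ be an integer and $p\in[1,\infty]$, with $s/d>1/p-1/2$. Let $\mathcal F=\{f:\|f\|_{W^{s,p}}\le1,\ |f|\le1\}$, and let Assumption 2 hold with $\tau_0=0$. Define*
$$a:=\max\Big\{\frac sd-\frac1p,\,0\Big\},\qquad\gamma:=\frac{2a+1}{2a+2}.$$
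*Then, with constants that also depend on $s,p,d$ and the density bounds,*
$$\mathcal R_n\asymp\min\Big\{\varepsilon_\mu,\ n^{-\frac{s}{2s+d}}+\min\big\{\varepsilon_\pi,\ (\varepsilon_\pi\varepsilon_\mu)^\gamma\big\}\Big\}.$$

#### 5.3.3 One-Parameter Classes

Our last example is a linear model with one skewed regressor. Let $\nu$ be uniform on $[0,1]$, $\widehat\pi=\kappa=1/2$, $\widehat\mu_0=\widehat\mu_1=0$ and $\varepsilon_\pi=\varepsilon_\mu=\varepsilon\le1/2$. For $\eta\in[\varepsilon^2,\varepsilon]$, let
$$S:=[0,\varepsilon^2],\qquad\varphi:=\mathbf 1_S+\eta\mathbf 1_{S^c},\qquad\mathcal F:=\{\vartheta\varphi:|\vartheta|\le1\}.$$
Here $\xi=2(2A-1)Y$, so the R-loss $(Y-(A-\frac12)f(X))^2$ equals $\frac14(\xi-f(X))^2$. Hence, the DR-learner and the R-learner that minimize their empirical losses over $\mathcal F$ coincide. We denote this estimator by $\widehat\tau_{\mathrm{DR}}$.

**Corollary 3.** *In this model,*
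$$\mathcal R_n\asymp\varepsilon\min\Big\{1,\ \frac{n^{-1/2}+\varepsilon^2}{\eta}\Big\}.$$
*If $n\varepsilon^2\ge512$, then some $P\in\mathcal P$ satisfies $(\mathbb E_P\|\widehat\tau_{\mathrm{DR}}-\tau\|_2^2)^{1/2}\ge\varepsilon/64$.*

**Discussion of the rates.** With $\eta=\varepsilon=n^{-1/4}$, Corollary 3 gives $\mathcal R_n\asymp n^{-1/2}$, while the DR-learner has error of order $n^{-1/4}$. The need for stronger norms in the analysis of orthogonal loss minimization is therefore real, and in this example another estimator avoids it.

With $\varepsilon=n^{-1/3}$ and $\eta=n^{-1/2}$, the same corollary gives $\mathcal R_n\asymp n^{-1/3}$. If $\widehat\pi$ were exact, the estimator $\varphi\,\mathbb E_n[\xi\varphi]/\|\varphi\|_2^2$ would have error $O(n^{-1/2})$. If the model were kept fixed and the sample were unlimited, the error would be of order $\varepsilon^3/\eta=n^{-1/2}$. Thus, the minimax error can be polynomially larger than the sum of the oracle error and the irreducible nuisance error.

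Finally, let $\varepsilon_\pi=\varepsilon_\mu=n^{-\alpha}$ in Corollary 2. The oracle rate $n^{-s/(2s+d)}$ is attainable if and only if $2\alpha\gamma\ge s/(2s+d)$. For $p=2$ and $s>d/2$, this condition is exactly $\alpha\ge1/4$, whatever the smoothness. For $p<2$ and $sp\ge d$, the threshold exceeds $1/4$. When $sp\le d$, the better of plug-in estimation and least squares with the bound $t+\varepsilon$ is already optimal, and no product of errors appears in the rate.

## 6 Conclusion

We characterized the structure-agnostic minimax error of CATE estimation over every bounded convex class, up to a logarithmic factor. Mean-square nuisance errors act as a corruption of the regression function, and their cost depends on how much of the class this corruption can imitate. Our general upper bound has three limitations: it is not constructive, it uses the covariate distribution, and we do not know the smallest possible logarithmic factor. The clipped tournament is explicit and supplies the product-type term in Corollaries 1 and 2, but we do not claim that it is optimal for every class. A characterization for non-convex classes also remains open.

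## A Related Work

Upper bounds for two-stage CATE learners are well developed. [FS23] treat general classes and losses, and [Ken23] analyzes linear smoothers through locally weighted nuisance errors. [NW21] and [vdLCL24] use interpolation between the supremum and $L^2$ norms on the target class, a device that we also use for the upper bound in Corollary 2. [AP26] bound the $L^2$ bias of the pseudo-outcome by the smaller of the two nuisance errors, and they note that this bound and the $L^4$ product are incomparable. Their bound is the $L^2$ constraint in our set $\mathcal B$.

The structure-agnostic model is due to [BKW23]. Its lower bounds were extended to average treatment effects in [JS25], to partially linear models in [JMS25], and to sparse models with high-dimensional treatments in [KKO26]. The perturbation of two nuisances by common random signs in Proposition 1(ii) comes from this line of work and from [RTLV09]. We combine it with a factorization that realizes every element of $\mathcal B$. [GYCF26] study a richer model that separates the approximation and stochastic errors of the black box. When the nuisances are assumed smooth, minimax rates for the CATE are studied in [KBRW24, LN26, HL26].

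Entropy characterizations of minimax risk go back to [Bir83, YB99], and [PN25] cover uncorrupted regression over bounded star-shaped classes. Moduli of continuity describe the effect of contamination in [DL88, CGR18]. The step in Lemma 3 that finds a time with a small information increment is the one behind the pinning lemma [Mon08, RT12]. We have not seen it combined with repeated quantization to prove that Fano's method is tight. Our selection rule is that of [Bir06], and clipping as a means of bounding influence is classical [Hub65, KW82].

## B Proof of the Reduction (Proposition 1)

### B.1 Preliminary Lemma

**Lemma 1 (Factorization).** *Every $b\in\mathcal B$ can be written as $b=uv$ with $|u|,|v|\le1$, $\|u\|_2\le\sqrt2\,\varepsilon_\pi$ and $\|v\|_2\le\sqrt2\,\varepsilon_\mu$.*

*Proof.* Let $\bar\varepsilon:=\max\{\varepsilon_\pi,\varepsilon_\mu\}$ and $q:=\varepsilon/\bar\varepsilon\le1$. Define $w:=\max\{|b|,\sqrt{q|b|}\}$ and $w':=b/w$, with $w'=0$ where $b=0$. Both functions are bounded by one in absolute value, and
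$$\|w\|_2^2\le\|b\|_2^2+q\|b\|_1\le2\varepsilon^2,\qquad\|w'\|_2^2\le\|b\|_1/q\le\bar\varepsilon^2 .$$
Take $(u,v)=(w,w')$ if $\varepsilon_\pi\le\varepsilon_\mu$, and $(u,v)=(w',w)$ otherwise. ∎

### B.2 Proof of the Proposition

**Part (i).** Only one of the two fractions in $\xi$ is nonzero, so $|\xi-\tau_0(X)|\le2/\kappa$. Taking the conditional expectation yields
$$\beta=(\pi-\widehat\pi)\Big(\frac{\mu_1-\widehat\mu_1}{\widehat\pi}+\frac{\mu_0-\widehat\mu_0}{1-\widehat\pi}\Big). \tag{2}$$
The first factor is bounded by $1$ and has $L^2$ norm at most $\varepsilon_\pi$. The second is bounded by $4/\kappa$ and has $L^2$ norm at most $2\varepsilon_\mu/\kappa$. The Cauchy–Schwarz inequality gives $\|\beta\|_1\le C_\kappa\delta$. Bounding either factor uniformly gives $\|\beta\|_2\le C_\kappa\varepsilon$, and bounding both gives $|\beta|\le C_\kappa$. Finally, $\|\tau-\tau_0\|_2\le2\varepsilon_\mu$, so convexity gives $(\tau-\tau_0)/C_\kappa\in\mathcal F_0$.

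**Part (ii).** Write $c:=c_\kappa\le1/16$. Since $\nu$ is non-atomic, the covariate space has a partition into $J$ cells of probability $1/J$. We view $\sigma$ as a function that is constant on each cell. Write $b=uv$ as in Lemma 1, and let $\tilde v:=\widehat\pi(1-\widehat\pi)v/4$. Then $|\tilde v|\le|v|/16$ and $\frac\kappa2u\tilde v=c\,\widehat\pi(1-\widehat\pi)b$.

Let $P_\sigma$ have $Y\in\{-1,1\}$ and
$$\pi_\sigma:=\widehat\pi+\tfrac\kappa2\sigma u,\qquad\mu_{0,\sigma}:=\widehat\mu_0+c\widehat\pi b+\sigma\tilde v,\qquad\mu_{1,\sigma}:=\widehat\mu_1+cf+c\widehat\pi b+\sigma\tilde v .$$
The propensity score lies in $[\kappa/2,1-\kappa/2]$ and is within $\varepsilon_\pi$ of $\widehat\pi$ in $L^2$. Moreover,
$$|\mu_{a,\sigma}-\widehat\mu_a|\le(|f|+|b|+|v|)/16 .$$
The right-hand side is at most $1/4$ pointwise and has $L^2$ norm at most $\varepsilon_\mu$. The CATE is $\tau_0+cf$, which lies in $\mathcal F$ by convexity. Hence, $P_\sigma\in\mathcal P$.

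At a fixed covariate value, averaging over a uniform sign yields
$$\mathbb E_\sigma[\pi_\sigma]=\widehat\pi,\qquad\mathbb E_\sigma[(1-\pi_\sigma)\mu_{0,\sigma}]=(1-\widehat\pi)\widehat\mu_0,\qquad\mathbb E_\sigma[\pi_\sigma\mu_{1,\sigma}]=\widehat\pi\,(\widehat\mu_1+cf+cb).$$
These three numbers determine a distribution on $\{0,1\}\times\{-1,1\}$, namely the conditional distribution of $(A,Y)$ under $Q_{c(f+b)}$.

If $X_1,\dots,X_n$ fall in distinct cells, their signs are independent. Given such covariates, the mixture and $Q^n_{c(f+b)}$ therefore agree. The covariates have distribution $\nu^n$ under both, and two of them share a cell with probability at most $n^2/J$. ∎

## C Proof of the Minimax Rate (Theorem 1)

### C.1 Notations and Setup

Let $\mathcal K:=\mathcal F_0\times\mathcal B$. For a pair $(f,b)\in\mathcal K$, we write $\theta:=f+b$, and similarly for pairs with primes or subscripts. Let $\mathcal K'$ be the convex subset of pairs with $|\theta|\le1$.

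For $|\theta|\le1$, let $R_\theta$ be the distribution of $O=(X,W)$, where $X\sim\nu$, $W\in\{-1,1\}$ and $\mathbb E[W\mid X]=\theta(X)$. The map $\theta\mapsto R_\theta$ is affine. Pinsker's inequality, applied conditionally on $X$, gives
$$\mathrm{KL}(R_\theta\,\|\,R_{\theta'})\ge\tfrac12\|\theta-\theta'\|_2^2. \tag{3}$$
We denote Shannon entropy by $\mathrm H$ and mutual information by $\mathrm I$. A set is *$r$-separated* if its pairwise $L^2$ distances are at least $r$.

### C.2 Preliminary Lemmas

**Lemma 2 (Properties of the Packing Radius).** *Let $1\le m\le n$ be integers.*

*(a) We have $\rho_m\le\sqrt{n/m}\,\rho_n$.*

*(b) Any two pairs in $\mathcal K$ satisfy $\|f-f'\|_2^2\le\rho_m^2\,(1+2m\|\theta-\theta'\|_2^2)$.*

*(c) Let $r>\rho_m$, $\ell\ge1$ and $g\in L^2(\nu)$. If $M$ pairs in $\mathcal K$ satisfy $m\|\theta_j-g\|_2^2\le\ell$ and have $r$-separated first components, then $M\le e^{4\ell}$. In particular, $\mathcal F_0$ has an $r$-cover of size at most $e^{4m}$.*

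*Proof.* For (a), multiply all pairs of a configuration for $\rho_m$ by $\sqrt{m/n}$. They remain in $\mathcal K$ and form a configuration for $\rho_n$.

For (b), move $(f',b')$ toward $(f,b)$ so that their difference is multiplied by
$$z:=\min\Big\{1,\ \sqrt{\log2/(m\|\theta-\theta'\|_2^2)}\Big\}.$$
Definition 1 with $M=2$ gives $z\|f-f'\|_2\le\rho_m$, and the claim follows from $1/\log2\le2$.

For (c), the triangle inequality gives $m\|\theta_i-\theta_j\|_2^2\le4\ell$. If $M>e^{4\ell}$, Definition 1 would give $\rho_m\ge r$, a contradiction. For the last statement, take $b_j=0$, $g=0$ and $\ell=m$, which is allowed because $\|f\|_2\le1$ on $\mathcal F_0$. A maximal $r$-separated subset of $\mathcal F_0$ is then the required cover. ∎

The next lemma is the main step of the proof.

**Lemma 3 (Bayes Risk Bound).** *Let $m,k\ge1$ be integers with $m\le2^k$ and $20m(k+1)\le n$, and let $r>\rho_m$. Draw $(f,b)$ from a finitely supported distribution on $\mathcal K'$. Given $(f,b)$, draw $O_1,O_2,\dots$ independently from $R_\theta$. Then*
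$$\mathbb E\big\|f-\mathbb E[f\mid O_1,\dots,O_n]\big\|_2^2\le(k+5)\,r^2 .$$

*Proof.* Let $\mathcal G_i$ be the $\sigma$-algebra generated by $O_1,\dots,O_i$. We call a triple $(i,H,D)$ *attainable* if some finite-valued measurable function $U$ of $(f,b,O_1,\dots,O_i)$ satisfies
$$\mathrm H(U\mid\mathcal G_i)\le H,\qquad\mathbb E\big\|f-\mathbb E[f\mid U,\mathcal G_i]\big\|_2^2\le D .$$
The variable $U$ is side information about $f$, which we gradually remove. Taking $U$ to be the index of a nearest point in the cover of Lemma 2(c) shows that $(0,4m,r^2)$ is attainable.

**Step 1: A Time with a Small Information Increment.** Let $U$ attain $(i,H,D)$, and let $j\ge i$. Given $(f,b)$, the observation $O_{j+1}$ is independent of $U$ and $\mathcal G_j$. Since $R_\theta$ is affine in $\theta$, the distribution of $O_{j+1}$ given $(U,\mathcal G_j)$ is $R_{\mathbb E[\theta\mid U,\mathcal G_j]}$. Likewise, its distribution given $\mathcal G_j$ is $R_{\mathbb E[\theta\mid\mathcal G_j]}$. By (3),
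$$\mathrm I(U;O_{j+1}\mid\mathcal G_j)\ge\tfrac12\,\mathbb E\big\|\mathbb E[\theta\mid U,\mathcal G_j]-\mathbb E[\theta\mid\mathcal G_j]\big\|_2^2 .$$
By the chain rule, the left-hand sides for $i\le j<i+20m$ sum to at most $\mathrm H(U\mid\mathcal G_i)\le H$. Hence, there is a deterministic $j$ in this range with
$$m\,\mathbb E\|\theta_U-\bar\theta\|_2^2\le H/10, \tag{4}$$
where
$$(f_u,b_u):=\mathbb E[(f,b)\mid U=u,\mathcal G_j],\qquad(\bar f,\bar b):=\mathbb E[(f,b)\mid\mathcal G_j].$$
Here $u$ ranges over the values with positive conditional probability. All these pairs are finite convex combinations of points of $\mathcal K$, so they belong to $\mathcal K$. Since $\mathcal G_i\subseteq\mathcal G_j$, we also have
$$\mathbb E\|f-f_U\|_2^2\le D. \tag{5}$$

**Step 2: Compression of the Side Information.** We show that $(j,\,5+H/2,\,D+r^2)$ is attainable. Assign to each value $u$ the level
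$$\ell_u:=1+\big\lfloor m\|\theta_u-\bar\theta\|_2^2\big\rfloor .$$
Scan the values in a fixed order. If an earlier representative $u'$ of the same level satisfies $\|f_u-f_{u'}\|_2<r$, assign $u$ to the first such representative. Otherwise, make $u$ its own representative. This procedure involves finitely many comparisons of $\mathcal G_j$-measurable quantities. Let $U'$ be the representative of $U$.

By Lemma 2(c) with $g=\bar\theta$, there are at most $e^{4\ell}$ representatives of level $\ell$. Thus, the weights $e^{-5\ell_u}$ of all representatives sum to at most $\sum_{\ell\ge1}e^{-\ell}<1$. Gibbs' inequality, applied conditionally on $\mathcal G_j$, and (4) yield
$$\mathrm H(U'\mid\mathcal G_j)\le5\,\mathbb E[\ell_{U'}]=5\,\mathbb E[\ell_U]\le5+H/2 .$$

Let $f_{U'}$ denote $f_u$ evaluated at $u=U'$. It is measurable with respect to $(U',\mathcal G_j)$, and hence with respect to $(U,\mathcal G_j)$. Since $f-f_U$ is orthogonal to every such variable, (5) yields
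$$\mathbb E\big\|f-\mathbb E[f\mid U',\mathcal G_j]\big\|_2^2\le\mathbb E\|f-f_{U'}\|_2^2=\mathbb E\|f-f_U\|_2^2+\mathbb E\|f_U-f_{U'}\|_2^2\le D+r^2 .$$

**Step 3: Removal of the Side Information.** We apply Steps 1 and 2 a total of $k$ times, starting from $(0,4m,r^2)$. The entropy bound becomes at most $10+2^{-k}\cdot4m\le14$. Thus, $(i,14,(k+1)r^2)$ is attainable for some $i\le20mk$.

One more application of Step 1 gives a time $j<20m(k+1)\le n$ at which (4) and (5) hold with $H=14$ and $D=(k+1)r^2$. By Lemma 2(b),
$$\mathbb E\|f_U-\bar f\|_2^2\le r^2\big(1+2m\,\mathbb E\|\theta_U-\bar\theta\|_2^2\big)\le4r^2 .$$
By orthogonality, $\mathbb E\|f-\bar f\|_2^2\le(k+5)r^2$. Conditioning on $\mathcal G_n$ instead of $\mathcal G_j$ can only reduce this error. ∎

### C.3 Proof of the Upper Bound

Given each observation, we draw $W\in\{-1,1\}$ with mean $(\xi-\tau_0(X))/C_\kappa$. By Proposition 1(i), the pairs $(X_i,W_i)$ are independent draws from $R_{f+b}$, where
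$$(f,b):=\big((\tau-\tau_0)/C_\kappa,\ \beta/C_\kappa\big)\in\mathcal K' .$$
An estimator $\widehat f$ of $f$ gives the estimator $\tau_0+C_\kappa\widehat f$ of $\tau$. By Jensen's inequality, averaging over any auxiliary randomness does not increase its risk.

Let $k:=\lceil\log_2(2n)\rceil$. If $n<20(k+1)$, we take $\widehat f=0$. Lemma 2(b) for the pairs $(f,0)$ and $(0,0)$ gives $\|f\|_2^2\le\rho_n^2(1+2n)\le41(k+1)\rho_n^2$, which suffices.

Otherwise, let $m:=\lfloor n/(20(k+1))\rfloor\ge1$, so that $n/m\le40(k+1)$. Fix $r>\rho_m$ and a finite $r$-cover $\mathcal N$ of $\mathcal F_0$. For every finitely supported prior on $\mathcal K'$, the posterior mean of $f$ lies in $\mathcal F_0$. By Lemma 3, rounding it to $\mathcal N$ gives Bayes risk at most
$$V:=\big(\sqrt{k+5}+1\big)^2r^2 .$$

We now pass from Bayes risk to worst-case risk. All distributions $R_\theta^n$ have bounded densities with respect to $R_0^n$. The randomized rules with values in $\mathcal N$ form a convex, weak-$*$ compact subset of $L^\infty(R_0^n)^{\mathcal N}$. The risk at each $(f,b)$ is an affine, weak-$*$ continuous function of the rule.

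For any finite subset of $\mathcal K'$, the minimax theorem for separately continuous bi-affine functions on compact convex sets [Sio58] therefore provides a rule with risk at most $V$ on that subset. The closed sets $\{\text{rules with risk at most }V\text{ at }(f,b)\}$ thus have the finite intersection property. By compactness, one rule has risk at most $V$ on all of $\mathcal K'$.

Letting $r\downarrow\rho_m$ and applying Lemma 2(a), we obtain
$$\mathcal R_n\le C_\kappa\big(\sqrt{k+5}+1\big)\sqrt{40(k+1)}\;\rho_n\le\frac{C\log(2n)}\kappa\,\rho_n .\qquad∎$$

### C.4 Proof of the Lower Bound

Take a configuration in Definition 1 with $r>0$, and let $Q_j:=Q_{c_\kappa\theta_j}$. Since $|c_\kappa\theta_j|\le3/16$, all outcome regressions are bounded by $11/16$ in absolute value.

For two $\{-1,1\}$-valued variables with means $y$ and $y'$, the KL divergence is at most the $\chi^2$ divergence $(y-y')^2/(1-y'^2)$. Consequently,
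$$\mathrm{KL}(Q_i^n\,\|\,Q_j^n)\le2nc_\kappa^2\|\theta_i-\theta_j\|_2^2\le\frac{\log M}{128}.$$
For $M\ge3$, Fano's inequality shows that every test among these distributions has maximal error probability at least $1-1/128-\log2/\log3>1/3$. For $M=2$, Pinsker's inequality gives the same conclusion.

The functions $\tau_0+c_\kappa f_j$ are $c_\kappa r$-separated. Thus, for every estimator $\widehat\tau$, there is an index $j$ with
$$Q_j^n\big(\|\widehat\tau-\tau_0-c_\kappa f_j\|_2\ge c_\kappa r/2\big)\ge1/3 .$$
We apply Proposition 1(ii) to $(f_j,b_j)$ with $J=12n^2$. The same event then has probability at least $1/4$ under $P_\sigma^n$ for some $P_\sigma\in\mathcal P$ whose CATE is $\tau_0+c_\kappa f_j$. Hence, $\mathcal R_n\ge c_\kappa r/4=\kappa r/32$. Taking the supremum over $r$ completes the proof. ∎

## D Proof of the Upper Bound for the Clipped Tournament (Theorem 2)

### D.1 Notations and Setup

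Fix $j$ such that $e:=\tau-f_j$ satisfies $\|e\|_2\le t/16$. Let $h_k:=f_j-f_k$ and $\zeta:=\xi-\mathbb E[\xi\mid X]$. Suppressing the argument $X$, we have
$$\xi-\tfrac12(f_j+f_k)=\tfrac12h_k+e+\beta+\zeta. \tag{6}$$

Since $|h_k|\le2$, every selected threshold lies in $\Lambda:=\{t,2t,4t,\dots\}\cap(0,4)$. Since $t\ge n^{-1/2}$, this set has at most $2n$ elements. The minimality of the threshold and the inequality $|\mathrm{clip}_\lambda(h)|\le2|\mathrm{clip}_{\lambda/2}(h)|$ give
$$t\le\|\psi_{jk}\|_n\le2t. \tag{7}$$
When $\lambda_{jk}=t$, the upper bound in (7) is immediate.

### D.2 Proof of the Bound

**Step 1: Concentration.** Consider the functions
$$e^2,\quad|\beta|,\quad\beta^2,\quad h_k^2,\quad\mathrm{clip}_\lambda(h_k)^2,\quad(|h_k|-\lambda)_+\qquad(k\le M,\ \lambda\in\Lambda).$$
There are at most $6Mn$ of them, and they take values in $[0,C_\kappa^2]$. For each such $g$, Bernstein's inequality gives $|\mathbb E_ng-\mathbb Eg|\le\frac12\mathbb Eg+2C_\kappa^2x/n$ with probability at least $1-2\exp(-x)$. Take $x=\log(12Mn^2)$ and $C_0$ sufficiently large. With probability at least $1-1/n$, all these functions satisfy
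$$\mathbb E_ng\le2\,\mathbb Eg+\frac{t^2}{128},\qquad\mathbb Eg\le2\,\mathbb E_ng+\frac{t^2}{128}. \tag{8}$$
In particular, $\|e\|_n\le t/8$.

Given the covariates, the functions $\psi_{jk}$ are fixed. The variables $\zeta_i$ are then independent and centered, and each ranges over an interval of length $C_\kappa$. By Hoeffding's inequality, with probability at least $1-1/n$,
$$|\mathbb E_n[\zeta g]|\le\tfrac t8\|g\|_n\qquad\text{for every $g$ of the form $\psi_{jk}$ or $h_k$.} \tag{9}$$
We work on the event where (8) and (9) hold. Its complement contributes at most $8/n\lesssim t^2$ to the mean-square error.

**Step 2: Candidates That Defeat $j$.** Suppose that $k$ defeats $j$, and write $h=h_k$, $\psi=\psi_{jk}$ and $\lambda=\lambda_{jk}$. By (1), (6), (7) and (9),
$$\tfrac12\mathbb E_n[h\psi]\le\tfrac t4\|\psi\|_n+\lambda\,\mathbb E_n|\beta|\le\tfrac14\|\psi\|_n^2+\lambda\,\mathbb E_n|\beta| .$$
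Since $h\psi=\psi^2+\lambda(|h|-\lambda)_+$ pointwise, we obtain $\mathbb E_n(|h|-\lambda)_+\le2\,\mathbb E_n|\beta|$. Note that $|h-\psi|=(|h|-\lambda)_+$. Therefore, (7) and (8) yield
$$\|h-\psi\|_1\le8C_\kappa\delta+t^2,\qquad\|\psi\|_2\le3t .$$

We split $h-\psi$ into two multiples of itself, in the proportion $8C_\kappa\delta:t^2$. The first part has $L^1$ norm at most $8C_\kappa\delta$. The second part has $L^1$ norm at most $t^2$ and is bounded by $2$, so its $L^2$ norm is at most $\sqrt2\,t$. Hence,
$$\|h\|_2\le\omega(8C_\kappa\delta,5t)\le8C_\kappa\,\omega(\delta,t).$$
The last inequality holds because $\mathcal F-\mathcal F$ is convex and contains zero. By (8), we conclude that $D_j\lesssim t+\omega(\delta,t)$.

**Step 3: The Selected Candidate.** Let $\widehat\tau_{\mathrm{CT}}=f_l$. If $\|f_l-f_j\|_n\ge t$, then one of $l$ and $j$ defeats the other, because $\psi_{lj}=-\psi_{jl}$. Since $D_l\le D_j$, we have $\|f_l-f_j\|_n\le\max\{t,D_j\}$ in every case. Combining this with (8) and $\|e\|_2\le t/16$ proves the first bound.

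**Step 4: Least Squares.** If $\widehat\tau_{\mathrm{LS}}=f_k$, then (1) holds with $h_k$ in place of $\psi_{jk}$. By (6), (9) and the Cauchy–Schwarz inequality, $\|h_k\|_n\le t/2+2\|\beta\|_n$. The second bound follows from (8) and $\|\beta\|_2\le C_\kappa\varepsilon$. ∎

## E Proofs for the Specific Classes

Comparing the pairs $(h,-h)$ and $(0,0)$ in Definition 1 gives
$$\rho_n\ge\|h\|_2\qquad\text{for every }h\in\mathcal F_0\cap\mathcal B. \tag{10}$$

### E.1 Proof of Corollary 1

If $h=h_1+h_2$ as in the definition of $\omega$, then $\|h\|_1\le\delta+t$. Hence, $\omega(\delta,t)\le\Gamma(\delta+t)$, and Theorem 2 gives the upper bound.

For the lower bound, take $f\in\mathcal F$ with $\|f-\tau_0\|_2>0$, and let
$$h:=\tfrac12\min\{1,\ \delta/\|f-\tau_0\|_2\}\,(f-\tau_0).$$
Then $|h|\le1$ and $\|h\|_1\le\|h\|_2\le\delta\le\varepsilon$, so $h\in\mathcal F_0\cap\mathcal B$. The claim follows from (10) and Theorem 1. ∎

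### E.2 Proof of Corollary 2

Let $r_n:=n^{-s/(2s+d)}$ and $v:=\delta^{1/(a+1)}\in(0,1]$, so that $v^{a+1/2}=\delta^\gamma$. The norms under $\nu$ and under Lebesgue measure are equivalent.

**Upper bound.** We use two classical facts.

- When $s/d>1/p-1/2$, the unit ball of $W^{s,p}([0,1]^d)$ has $L^2$ metric entropy $O(r^{-d/s})$ at scale $r$ [BS67].
- When $a>0$, the Gagliardo–Nirenberg inequality [Nir59] states that $\|h\|_\infty\lesssim\|h\|_{W^{s,p}}^{1-q}\|h\|_2^{q}$, where $q:=2a/(2a+1)$.

Since $a(1-q)=q/2$, the second fact and Young's inequality give
$$\|h\|_\infty\lesssim v^a+v^{-1/2}\|h\|_2\qquad\text{for all }h\in\mathcal F-\mathcal F .$$
This bound also holds when $a=0$, because $|h|\le2$. For $h=h_1+h_2$ as in the definition of $\omega$, we obtain
$$\|h\|_2^2\le\delta\|h\|_\infty+t\|h\|_2\lesssim\delta^{2\gamma}+(\delta^\gamma+t)\|h\|_2 .$$
Thus, $\omega(\delta,t)\lesssim t+\delta^\gamma$.

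Take the candidates to be an $r_n$-cover of $\mathcal F$ by its own elements, so that $\log(Mn)\lesssim nr_n^2$. Let $t$ be a sufficiently large constant multiple of $r_n$. By Theorem 2, the estimators $\widehat\tau_{\mathrm{CT}}$ and $\widehat\tau_{\mathrm{LS}}$ have errors $O(r_n+\delta^\gamma)$ and $O(r_n+\varepsilon_\pi)$, respectively. The estimator $\tau_0$ has error at most $2\varepsilon_\mu$. The best of the three attains the stated rate. If this choice gives $t>1$, then $r_n\gtrsim1$ and $\tau_0$ alone suffices.

**Lower bound.** Fix a nonzero smooth function $\phi$ with compact support in $(0,1)^d$. For a small constant $c>0$, the function $h(x):=c\,v^a\phi(x/v^{1/d})$ belongs to $\mathcal F$ and satisfies $\|h\|_1\le\delta$ and $\|h\|_2\asymp\delta^\gamma$. Multiplying it by $\min\{1,\varepsilon/\|h\|_2\}$ and applying (10) yields
$$\rho_n\gtrsim\min\{\varepsilon_\mu,\varepsilon_\pi,\delta^\gamma\}.$$

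Next, let $J:=\lceil8n^{1/(2s+d)}\rceil$, and consider the functions
$$cJ^{-s}\sum_{l\in\{0,\dots,J-1\}^d}w_l\,\phi(Jx-l),\qquad w_l\in\{0,1\}.$$
They belong to $\mathcal F$ and have $L^2$ norms $O(r_n)$. By the Varshamov–Gilbert bound [Tsy09, Lemma 2.9], there are $M\ge2^{J^d/8}$ vectors $w$ with pairwise Hamming distances at least $J^d/8$. The corresponding functions have pairwise distances of order $r_n$, and $\log M\gtrsim nr_n^2$.

After multiplication by a small constant times $\min\{1,\varepsilon_\mu/r_n\}$, these functions satisfy Definition 1 with all $b_j=0$. Hence, $\rho_n\gtrsim\min\{\varepsilon_\mu,r_n\}$. Adding the two lower bounds and applying Theorem 1 completes the proof. ∎

### E.3 Proof of Corollary 3

We have $\varepsilon^2\le\|\varphi\|_2^2\le2\varepsilon^2$ and $\|\varphi\|_1\le2\eta$.

**Upper bound.** The zero estimator has error at most $\sqrt2\,\varepsilon$. Alternatively, we estimate the coefficient $\vartheta$ by
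$$\widehat\vartheta:=\frac{\mathbb E_n[\xi\,\mathbf 1_{S^c}]}{\eta(1-\varepsilon^2)} .$$
By Proposition 1(i), its bias is $O(\varepsilon^2/\eta)$ and its standard deviation is $O(n^{-1/2}/\eta)$. Multiplying by $\|\varphi\|_2$ gives the claim.

**Lower bound.** For $\vartheta_1:=\varepsilon^2/(2\eta)\le1/2$, we have $\vartheta_1\varphi\in\mathcal F_0\cap\mathcal B$. For $\vartheta_2:=\frac12\min\{1,1/(\eta\sqrt n)\}$, the pair $(\vartheta_2\varphi,-\vartheta_2\mathbf 1_S)$ belongs to $\mathcal F_0\times\mathcal B$, and its sum satisfies
$$n\|\vartheta_2\eta\mathbf 1_{S^c}\|_2^2\le1/4\le\log2 .$$
Using (10) for the first choice and comparing with $(0,0)$ for the second gives $\rho_n\ge\varepsilon\max\{\vartheta_1,\vartheta_2\}$. Theorem 1 yields the claim.

**The DR-learner.** Let $\pi=\frac12+\frac14\mathbf 1_S$ and $\mu_0=\mu_1=\frac12\mathbf 1_S$, with $Y\in\{-1,1\}$. This distribution belongs to $\mathcal P$ and has $\tau=0$. By (2), $\beta=\frac12\mathbf 1_S$, so $\mathbb E[\xi\varphi]=\varepsilon^2/2$. Since $|\xi|\le2$, the variance of $\mathbb E_n[\xi\varphi]$ is at most $8\varepsilon^2/n$. Chebyshev's and Markov's inequalities give
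$$P\big(\mathbb E_n[\xi\varphi]<\varepsilon^2/4\big)\le\frac{128}{n\varepsilon^2}\le\frac14,\qquad P\big(\mathbb E_n[\varphi^2]>8\varepsilon^2\big)\le\frac14 .$$
The fitted coefficient is $\mathrm{clip}_1(\mathbb E_n[\xi\varphi]/\mathbb E_n[\varphi^2])$, which is therefore at least $1/32$ with probability at least $1/2$. Hence, the root-mean-square error is at least $\varepsilon/(32\sqrt2)\ge\varepsilon/64$. ∎
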